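# The Cost of Posting Prices under Individual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a monopolist who sells one product to $K$ consumer segments and must treat similar segments similarly. Das et al. formalized this requirement as $\alpha$-fairness, for a seller who posts one price per segment. Without fairness, posting prices is an optimal way to sell. With fairness it is not, and we determine how far from optimal it can be.

Consumers have bounded valuations and linear utility, and each accepts at most one offer. We prove that the worst-case ratio between the revenue of the best $\alpha$-fair mechanism and that of the best $\alpha$-fair prices is
$$(1+o(1))\,\frac{\ln K}{\ln\ln K}.$$
The upper bound holds for every metric and all valuation distributions. The lower bound holds with one real feature, in markets where a line of product versions, each priced $\alpha$-fairly, earns the entire revenue of unrestricted price discrimination. The same asymptotic ratio holds against fair auctions with finite supply and i.i.d. consumers. The worst-case ratio is $\Theta(\sqrt{\log H})$ for valuations in $[1,H]$, and $\Theta(\sqrt K)$ if distances may be asymmetric.

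## 1 Introduction

Online sellers use consumer data to set personalized prices, and regulators have asked what limits this practice should obey. One candidate is individual fairness [9]. Das, Dhamal, Ghalme, Jain and Gujar [6] call prices *$\alpha$-fair* if the prices of any two segments differ by at most $\alpha$ times the distance between their features. They measure the burden on the seller by the *cost of fairness* (CoF), the ratio of unrestricted revenue to fair revenue. They show that it is at most $2$ for concave revenue functions on a common support, and unbounded for discrete valuations.

This measure presumes that a regulated seller keeps posting one price per segment. An unregulated seller has no reason to do anything else, since lotteries and degraded versions never beat the best price [15, 16]. The same is true of a seller who must treat everyone identically. Individual fairness lies between these extremes, and there the classical theorem no longer applies. We ask how much of the cost of fairness is due to fairness itself, and how much to posting prices.

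**Our Contributions.** We extend $\alpha$-fairness to all selling mechanisms: no consumer may envy the offer made to another segment by more than $\alpha$ times the distance to it. For posted prices this is the definition of [6]. A seller who offers several versions and prices each one $\alpha$-fairly also satisfies it. Throughout, valuations are bounded, utility is linear in quality and money, and each consumer takes at most one offer.

Our main result (Theorem 7) is that the worst-case gain of fair mechanisms over fair prices is $(1+o(1))\ln K/\ln\ln K$.

- **Fair prices are never worse than this.** No assumption on the metric or on the shape of demand is needed. The immediate bound is $K$, and we know of no better one in the literature.
- **The gain can erase the entire cost of fairness.** In some markets fair prices lose this factor, while a fair product line loses nothing. The same gain also arises when the seller knows every valuation.

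We give tight bounds in three other parameters (Theorem 4). With $k$ common versions the worst-case gain is exactly $k$. With valuations in $[1,H]$ it is $\Theta(\sqrt{\log H})$. When valuations are known, mechanisms can reduce the cost of fairness to the order of its square root, and no further.

Finally, we extend the main result to finite supply with i.i.d. consumers (Theorem 8). Finite supply is one of the directions left open in [6]. We also show that symmetry of the distance is essential: without it the worst-case gain is $\Theta(\sqrt K)$ (Theorem 9).

## 2 Related Work

The closest work is [6], whose market model we use. Bounds on price differences also appear in pricing on social networks [1], in pricing for two groups [5], and in contextual pricing with demand learning [4]. These papers optimize over prices. Randomized prices have been studied under *group* fairness constraints [17, 18]. Our definition of a fair mechanism is in the spirit of preference-informed fairness [13], which combines individual fairness with envy-freeness.

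With several products, lotteries can beat prices by an unbounded factor [2, 12], and our bound for $k$ versions is an analogue of the menu-size bound in [12]. Closer to our setting are the FedEx problem [11] and the single-minded buyer [8]. There a consumer can imitate some segments for free and cannot imitate the others. Optimal mechanisms may then need lotteries, but prices are optimal if revenue functions are concave [8, 11] or, for FedEx, if consumers can buy repeatedly [3]. These results do not cover graded distances. Degrading a product in order to discriminate is a classical practice [7]. In our model it pays only because of the fairness constraint.

Our upper bound borrows two ideas from metric embeddings. One is to measure scale by the radius at which a ball reaches a given size [14]. The other is to telescope logarithms of ball sizes across scales [10].

## 3 Preliminaries

A *market* has segments $1,\dots,K$ with distances $d_{ij}$, population shares $\beta_i\ge0$, and valuation distributions $\mathcal F_i$ on a bounded interval $[0,\bar v]$. Supply is unlimited except in Section 6.1. The symbol $\mathbb E$ without a subscript averages over a consumer $(i,v)$, with $i\sim\beta$ and $v\sim\mathcal F_i$.

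| Notation | Description |
|---|---|
| $\rho_{ij}=\alpha d_{ij}$ | Permitted difference between segments $i$ and $j$ |
| $B(i,r)$ | The ball $\{j:\rho_{ij}\le r\}$ |
| $\pi_i(p)$ | Revenue $p\Pr_{\mathcal F_i}[v\ge p]$ per consumer of segment $i$ |
| $\widehat\Pi$ | Optimal revenue without fairness |
| $\Pi^\star$ | Optimal revenue of fair prices |
| $\mathrm{OPT}$ | Optimal revenue of fair mechanisms |

### 3.1 Fair Prices and Fair Mechanisms

A price vector $\mathbf p\ge0$ earns $\sum_i\beta_i\pi_i(p_i)$. It is *fair* if $|p_i-p_j|\le\rho_{ij}$ for all $i,j$. Fair prices on a subset $S$ extend to all segments by $p_i=\min_{j\in S}(p_j+\rho_{ij})$.

A *mechanism* assigns to each segment $i$ and valuation $v\ge0$ an allocation $q_i(v)\in[0,1]$ and a payment $t_i(v)\in\mathbb R$. The allocation is a quality level or a probability of receiving the product. The consumer's utility is $u_i(v)=vq_i(v)-t_i(v)$, and the revenue is $\mathbb E[t_i(v)]$.

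**Definition 1 ($\alpha$-fair mechanism).** A mechanism is *fair* if $u_i(v)\ge0$ and
$$u_i(v)\ \ge\ v\,q_j(w)-t_j(w)-\rho_{ij}\qquad\text{for all } i,j,v,w. \tag{1}$$

Condition (1) says that the mechanism is truthful within each segment and that $|u_i(v)-u_j(v)|\le\rho_{ij}$. It is also the incentive constraint of a consumer who can pass as segment $j$ at cost $\rho_{ij}$. Posted prices satisfy it exactly when they are fair. So do two other ways of selling:

- a *fair product line*, in which all segments choose among the same versions and each version has a fair price vector;
- random prices $P_i$ for which $|P_i-P_j|$ has mean at most $\rho_{ij}$.

For $v<w$, condition (1) gives
$$v\,(q_i(w)-q_i(v))\le t_i(w)-t_i(v)\le w\,(q_i(w)-q_i(v)). \tag{2}$$
Hence $q_i$ and $t_i$ are nondecreasing. Our upper bounds work with $y_i(v)=\max\{t_i(v),0\}$, which satisfies $y_i(v)\le vq_i(v)\le v$.

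### 3.2 Cost of Fairness

Since posted prices are optimal within each segment [15, 16], we have $\Pi^\star\le\mathrm{OPT}\le\widehat\Pi$.

**Definition 2.** The costs of fairness for prices and for mechanisms are $\mathrm{CoF}_P=\widehat\Pi/\Pi^\star$ and $\mathrm{CoF}_M=\widehat\Pi/\mathrm{OPT}$. We write $\Gamma(K)$ for the supremum of
$$\mathrm{OPT}/\Pi^\star=\mathrm{CoF}_P/\mathrm{CoF}_M$$
over markets with at most $K$ segments and $\Pi^\star>0$.

**Example 1.** Take two equally large segments with $\rho_{12}=1/2$. Everyone in the first has valuation $2$. In the second, valuations are $1$ and $3$ with probabilities $2/3$ and $1/3$. Then $\widehat\Pi=3/2$, while the best fair prices $(2,5/2)$ earn $17/12$.

Now sell the full product at price $2$ to both segments, and a version of quality $1/2$ at prices $(1,1/2)$. This product line is fair. With ties broken toward higher quality, it earns $3/2$.

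## 4 Fair Mechanisms for Discrete Valuations

This section constructs the markets behind our lower bounds for metrics. Fix $\alpha>0$ and integers $k\ge1$, $M\ge k$, $n\ge k$ and $\lambda\ge5$. Let $c=(\lambda+1)/(\lambda-2)\le2$.

### 4.1 A Fair Product Line

To each set $A\subseteq\{1,\dots,n\}$ with $|A|\le k$ we assign the real feature
$$x_A=\frac c\alpha\sum_{t\in A}\lambda^{-t},$$
and we use the distance $|x_A-x_{A'}|$. For $r=1,\dots,k$, let $a_r(A)=\lambda^{-t}$ if $t$ is the $r$-th smallest element of $A$. Let $a_r(A)=0$ if $r>|A|$.

The seller offers the qualities $1/k,2/k,\dots,1$. Quality $j/k$ costs $\sum_{r>k-j}a_r(A)$ at feature $x_A$.

To check fairness, let $t$ be the smallest element on which $A$ and $A'$ differ. Smaller elements have the same rank in both sets, so
$$\sum_r|a_r(A)-a_r(A')|\le\lambda^{-t}\Big(1+\frac2{\lambda-1}\Big)=c\,\lambda^{-t}\Big(1-\frac1{\lambda-1}\Big)\le\alpha|x_A-x_{A'}|.$$
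Thus every version has fair prices.

Successive upgrades of quality $1/k$ cost $a_k(A)\le\dots\le a_1(A)$. A consumer with valuation $v$ therefore buys exactly the upgrades that cost at most $v/k$. The random price $k\,a_r(A)$, with $r$ uniform, implements the same mechanism. By the display above, these random prices are fair in expectation.

### 4.2 Fair Prices on the Same Features

Build a random set by scanning $t=1,\dots,n$. As long as the set has fewer than $k$ elements, add $t$ with probability $1/M$. Let $A_t$ be the set after step $t$, with $A_0=\emptyset$, and let $I_t$ indicate that $t$ was added. We write $\mathbb E_A$ for expectation over this process.

Given fair prices $p(\cdot)$ on all the features, define
$$\xi_t=\lambda^tp(A_t),\qquad \eta_t=\xi_t\,\mathbf 1\{\xi_t\le k+1\}.$$
The product line will collect one unit for each added element. The next lemma shows that, for large $M$, fair prices collect only about $c$ units in total.

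**Lemma 1.** $\ \mathbb E_A\sum_{t=1}^nI_t\eta_t\le c+8(\lambda+1)k/M$.

*Proof.* Fairness gives $|\xi_t-\lambda\xi_{t-1}|\le cI_t$. Let $\sigma$ be the first $t\ge0$ with $\xi_t\ge c$, or $\infty$ if there is none. By induction,
$$4\xi_{t-1}\le\xi_t\le(\lambda+1)\xi_{t-1}\qquad\text{for } t>\sigma. \tag{3}$$

The added elements split the times before $\sigma$ into at most $k+1$ runs. Within a run, $\xi_t$ grows by the factor $\lambda$ at each step and stays below $c$. In particular, $\eta_t=\xi_t$ there. Summing geometric series, and using (3) from time $\sigma$ on, we get
$$\sum_{t=0}^n\eta_t\le\tfrac54c\,(k+1)+\tfrac43(k+1)\le8k. \tag{4}$$

Let $t_1<\dots<t_m$ be the added elements that are at most $\sigma$. We have three bounds.

- For $r<m$, $\eta_{t_r}\le\eta_{t_{r+1}-1}$, because these two times lie in one run.
- For the last of these elements, $\eta_{t_m}\le c+\lambda\eta_{t_m-1}$.
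- For an added $t>\sigma$, $\eta_t\le(\lambda+1)\eta_{t-1}$ by (3).

Together they give
$$\sum_tI_t\eta_t\le c+(\lambda+1)\sum_tI_t\eta_{t-1}.$$
Given the past, $I_t=1$ has probability at most $1/M$. Taking expectations and applying (4) proves the lemma. ∎

### 4.3 CoF Analysis

We place two populations on these features. We leave their masses unnormalized, which does not affect revenue ratios.

**Market I.** The segments are the nonempty sets $A$. With $t=\max A$, segment $A$ has mass $\lambda^t\Pr[A_t=A]$, and all its consumers have valuation $k\lambda^{-t}$.

**Market II.** The segments are the sets $A$ with $|A|=k$. Valuations in segment $A$ lie in $\{k\lambda^{-t}:t\in A\}$. For each $t\in A$, the mass of consumers with valuation at least $k\lambda^{-t}$ is $\lambda^t\Pr[A_n=A]$.

**Proposition 2.** Let $R$ be the revenue of the product line. In both markets,
$$R\ge k\Pr[|A_n|=k]\qquad\text{and}\qquad\Pi^\star\le c+10\lambda k/M.$$
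Moreover, $\widehat\Pi=kR$ in Market I and $\widehat\Pi=R$ in Market II.

*Proof.* Extend any fair price vector to all the features, so that Lemma 1 applies.

In Market I, a consumer with valuation $k\lambda^{-t}$ pays $\lambda^{-t}$. Hence $R=\mathbb E_A|A_n|$ and $\widehat\Pi=kR$. Fair prices earn $\mathbb E_A\sum_tI_t\xi_t\mathbf 1\{\xi_t\le k\}$, which Lemma 1 bounds.

In Market II, each of the $k$ upgrades earns $\Pr[A_n=A]$ from segment $A$. Each valuation in that segment, if posted as a price, earns $k\Pr[A_n=A]$. Hence $R=\widehat\Pi=k\Pr[|A_n|=k]$. Fair prices earn at most
$$\mathbb E_A\sum_tI_t\,\lambda^tp(A_n)\,\mathbf 1\{\lambda^tp(A_n)\le k\}.$$
Let $\zeta_t=c\sum_{s>t}I_s\lambda^{t-s}\le1$. Fairness gives $|\lambda^tp(A_n)-\xi_t|\le\zeta_t$, so each summand is at most $I_t(\eta_t+\zeta_t)$. Given the first $t$ steps, $\zeta_t$ has mean at most $1/M$. The revenue is therefore at most
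$$c+8(\lambda+1)k/M+k/M\le c+10\lambda k/M.\qquad∎$$

For $n=2kM$, the Chernoff bound gives
$$\Pr[|A_n|=k]\ge1-e^{-k/4}\ge1/5. \tag{5}$$
In that case each market has at most $(en/k)^k=(2eM)^k$ segments.

## 5 Fair Mechanisms for General Valuations

We now fix an arbitrary market and a fair mechanism, and build three families of fair prices. The first recovers payments that are a sizable fraction of the valuation. The other two together recover the rest.

### 5.1 Version Prices

For $q\in[0,1]$, let
$$p_i^q=\max\Big\{0,\ \sup_{0\le w\le\bar v}\big(qw-u_i(w)\big)\Big\}.$$
This is the price that the mechanism implicitly charges for quality $q$. The vector $\mathbf p^q$ is fair because $|u_i-u_j|\le\rho_{ij}$. We post it for the *full* product.

**Lemma 3.** $\ \mathbb E[y_i(v)^2/v]\le2\Pi^\star$, where $0/0=0$.

*Proof.* Consider a consumer with payment $y=t_i(v)>0$ and allocation $q_0\ge y/v$. We have $u_i(w)\ge q_0w-y$ for all $w$, with equality at $w=v$. Hence, for $q\in[q_0-y/v,\,q_0]$,
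$$y-(q_0-q)v\ \le\ p_i^q\ \le\ y\ \le\ v. \tag{6}$$
If $q$ is uniform on $[0,1]$, her expected payment under $\mathbf p^q$ is at least $\int_0^{y/v}(y-xv)\,dx=y^2/(2v)$. Each $\mathbf p^q$ earns at most $\Pi^\star$. ∎

**Theorem 4.**

(a) A fair mechanism that uses at most $k$ nonzero allocation levels in total earns at most $k\Pi^\star$. For every $k$, this factor is best possible.

(b) If all valuations lie in $[1,H]$, then $\mathrm{OPT}\le\sqrt{2(1+\ln H)}\;\Pi^\star$. This is tight up to a constant factor.

(c) If each segment has a single valuation, then $\mathrm{CoF}_M\ge\sqrt{\mathrm{CoF}_P/2}$. There are such markets with $\mathrm{CoF}_P$ arbitrarily large and $\mathrm{CoF}_M\le17\sqrt{\mathrm{CoF}_P}$.

*Proof.* (a) By (6) with $q=q_0$, the vector $\mathbf p^q$ collects $y_i(v)$ from every consumer whose allocation is $q$. Summing over the $k$ levels gives the bound. For tightness, take $M=k\lambda^2$ in Proposition 2. Let $n\to\infty$, and then $\lambda\to\infty$.

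(b), (c) Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathrm{OPT}^2\le2\Pi^\star\,\mathbb E[v].$$
In (b), uniform prices are fair, so $\Pr[v\ge w]\le\Pi^\star/w$ and $\Pi^\star\ge1$. Thus $\mathbb E[v]\le(1+\ln H)\Pi^\star$. In (c), $\mathbb E[v]=\widehat\Pi$.

For tightness, take Market I with $\lambda=5$, $M=k$ and $n=2k^2$. Then $R\ge k/5$ and $\Pi^\star\le52$. After rescaling valuations and distances, all valuations lie in $[1,5^{2k^2}]$, which proves (b). Also $\mathrm{CoF}_M\le k$ and $\mathrm{CoF}_P\ge k^2/260$, which proves (c). ∎

### 5.2 Cone Prices

To remove the dependence on the range of valuations, we need two facts about payments. A segment can pay a large fraction of its valuation at only a few scales. Also, nearby segments make comparable payments.

**Lemma 5.**

(a) For every $a>0$, $\ \sum_{m\in\mathbb Z}y_i(a2^m)/2^m\le2a$.

(b) For every $C>1$, $\ y_i(v)\le y_j(Cv)+\frac{C+1}{C-1}\,\rho_{ij}$.

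*Proof.* (a) Put $v_m=a2^m$. Since $y_i(v_m)\to0$ as $m\to-\infty$, inequality (2) gives
$$y_i(v_m)\le\sum_{l\le m}v_l\,\big(q_i(v_l)-q_i(v_{l-1})\big).$$
Dividing by $v_m$ and summing over $m$ yields $\sum_my_i(v_m)/v_m\le2$.

(b) Let $(q,t)$ and $(q',t')$ be the offers to $(i,v)$ and $(j,Cv)$. Applying (1) in both directions gives
$$t-t'\le v(q-q')+\rho_{ij},\qquad Cv(q-q')\le t-t'+\rho_{ij}.$$
Hence $(C-1)(t-t')\le(C+1)\rho_{ij}$. Now take positive parts. ∎

From here on, a *scale* is a number $s=2^m\le\bar v$ with $m\in\mathbb Z$. Charging $s$ to segment $i$ forces a price of at least $s-\rho_{ij}$ on each segment $j$. The next lemma combines such cones when they rarely interfere.

**Lemma 6.** Suppose that numbers $z_i(s)\ge0$ and $\Lambda>0$ satisfy
$$\sum_s\ \max_{i:\,\rho_{ij}<s}z_i(s)\le\Lambda\qquad\text{for every } j. \tag{7}$$
Then $\mathbb E\big[\sum_{s\le v}s\,z_i(s)\big]\le4\Lambda\Pi^\star$.

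*Proof.* Draw independent uniform variables $U_s\in[0,1]$, one for each scale. Call $(i,s)$ *active* if $U_s<z_i(s)/(2\Lambda)$. Let $p_j$ be the supremum of $0$ and of the numbers $s-\rho_{ij}$ over active pairs $(i,s)$. These prices are fair by the triangle inequality.

We have $p_j=s$ whenever both of the following events occur:

- the pair $(j,s)$ is active;
- no pair $(i,s')$ with $s'>s$ and $\rho_{ij}<s'$ is active.

The two events are independent. The first has probability $z_j(s)/(2\Lambda)$. The second has probability at least $1/2$, by (7) and a union bound over scales. So consumer $(j,v)$ pays at least $\sum_{s\le v}s\,z_j(s)/(4\Lambda)$ in expectation. ∎

### 5.3 Rank Prices and CoF Analysis

The pricing rule of [6] uses the distance from a segment to its nearest neighbor. We use the distances to neighbors of geometrically increasing rank, and post these distances themselves as prices.

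**Theorem 7 (main result).** As $K\to\infty$,
$$\Gamma(K)=(1+o(1))\,\frac{\ln K}{\ln\ln K}.$$
The lower bound is achieved by fair product lines with features on the real line. It holds for markets in which each segment has a single valuation, and also for markets with $\mathrm{CoF}_M=1$.

*Proof.* Fix parameters $M\ge2$, $C>1$ and $\theta\in(0,1]$. Put $\kappa=(C+1)/(C-1)$ and $L=\lfloor\ln K/\ln M\rfloor$.

**Step 1: rank prices.** For $\ell=0,\dots,L$, let
$$D_i^\ell=\min\{r\ge0:|B(i,r)|\ge M^\ell\}.$$
Each vector $\mathbf D^\ell$ is fair because $B(j,r)\subseteq B(i,r+\rho_{ij})$. Also $\mathbf D^0=0$.

For $w\ge0$, let $r_i(w)=D_i^\ell$ for the largest $\ell$ with $D_i^\ell\le w$. Maximality of $\ell$ gives $|B(i,w)|<M^{\ell+1}$, so
$$|B(i,r_i(w))|\ge|B(i,w)|/M. \tag{8}$$
Consumer $(i,v)$ pays $r_i(v)$ under one of the rank vectors. Therefore
$$\mathbb E[r_i(v)]\le L\Pi^\star. \tag{9}$$

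**Step 2: splitting the payments.** Define
$$z_i(s)=\min\Big\{\theta,\ \frac{\big(y_i(4s)-\kappa\,r_i(2s)\big)_+}{4s}\Big\}.$$
We claim that every consumer satisfies
$$y_i(v)\le\frac{y_i(v)^2}{\theta v}+\kappa\,r_i(v)+4\sum_{s\le v}s\,z_i(s). \tag{10}$$
If $y_i(v)\ge\theta v$, the first term suffices. Otherwise, take the scale $s$ with $2s\le v<4s$. Both $y_i$ and $r_i$ are nondecreasing, so
$$y_i(v)-\kappa r_i(v)\le\min\{4\theta s,\ y_i(4s)-\kappa r_i(2s)\}\le4s\,z_i(s).$$

**Step 3: the cones rarely interfere.** We show that (7) holds with
$$\Lambda=16C+2M\theta\,\big(\log_2(3/\theta)+3\big)\ln K.$$
Fix $j$. Let $z(s)=\max\{z_i(s):\rho_{ij}<s\}$ and $N(r)=|B(j,r)|$. Call a scale *ordinary* if $y_j(8Cs)\ge s\,z(s)$, and *exceptional* otherwise. By Lemma 5(a), ordinary scales contribute at most $16C$ to $\sum_sz(s)$.

Let $s$ be exceptional, so that $z(s)>0$, and let $i$ attain the maximum in $z(s)$. Put $W=B(i,r_i(2s))$. For each $h\in W$, Lemma 5(b) gives
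$$y_h(4Cs)\ge y_i(4s)-\kappa\,r_i(2s)\ge4s\,z(s).$$
A second application, with $2$ in place of $C$, gives
$$y_h(4Cs)\le y_j(8Cs)+3\rho_{hj}<s\,z(s)+3\rho_{hj}.$$
Hence $\rho_{hj}>s\,z(s)$. The set $W$ therefore lies in $B(j,3s)$ and avoids $B(j,s\,z(s))$.

By (8) and the inclusion $B(j,s)\subseteq B(i,2s)$, we have $|W|\ge N(s)/M\ge N(s\,z(s))/M$. It follows that
$$\ln N(3s)-\ln N(s\,z(s))\ge\ln(1+1/M)\ge\frac1{2M}.$$
Let $\Delta(r)$ be the jump of $\ln N$ at $r>0$. The jumps sum to at most $\ln K$. The last inequality gives
$$\sum_{s\text{ exceptional}}z(s)\le2M\sum_r\Delta(r)\sum_{s:\ s\,z(s)<r\le3s}z(s).$$

In the inner sum, $s\ge r/3$ and $z(s)\le\min\{\theta,r/s\}$. At most $\log_2(3/\theta)+1$ scales lie in $[r/3,\,r/\theta]$, and all larger scales contribute at most $2\theta$ together. So the inner sum is at most $\theta(\log_2(3/\theta)+3)$. This proves (7).

**Step 4: choosing the parameters.** Take expectations in (10), and apply Lemma 3, inequality (9) and Lemma 6. We obtain
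$$\frac{\mathrm{OPT}}{\Pi^\star}\le\frac2\theta+\frac{C+1}{C-1}\cdot\frac{\ln K}{\ln M}+16\Lambda.$$
For fixed parameters this bound increases with $K$, so it also covers markets with fewer segments. For large $K$, put $a=\ln\ln K$ and choose
$$C=a,\qquad\theta=\frac{a^2}{\ln K},\qquad M=\frac{\ln K}{a^5}.$$
The first and third terms are $O(\ln K/a^2)$. The second is $(1+o(1))\ln K/a$.

**Tightness.** Use either market of Section 4, with $\lambda=\max\{5,\lceil\ln k\rceil\}$, $M=k\lambda^2$ and $n=2kM$. Proposition 2 and (5) give
$$\frac{\mathrm{OPT}}{\Pi^\star}\ge\frac{k\,(1-e^{-k/4})}{c+10/\lambda}=(1-o(1))\,k.$$
The number of segments is at most $(2ek\lambda^2)^k=\exp\big((1+o(1))\,k\ln k\big)$. The largest $k$ for which this is at most $K$ equals $(1+o(1))\ln K/\ln\ln K$. Market I has one valuation per segment, and Market II has $\mathrm{CoF}_M=1$. ∎

## 6 Fair Mechanisms in Other Market Settings

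### 6.1 Finite Supply

Suppose that the seller has $m$ units and faces $n$ consumers drawn independently from the market. Call an auction *fair* if each consumer's allocation and payment, averaged over the other consumers, form a fair mechanism.

**Theorem 8.** For every fair auction with expected revenue $R$, some fair price vector, offered to the consumers in turn while stock lasts, earns at least $R/(1+\sqrt{\Gamma(K)})^2$. The worst-case ratio over all $n$, $m$ and markets with at most $K$ segments is $(1+o(1))\ln K/\ln\ln K$.

*Proof.* Write $\Gamma=\Gamma(K)$ and assume $R>0$. Averaging over consumers gives a fair mechanism with $\mathbb E[t_i(v)]=R/n$ and $\mathbb E[q_i(v)]\le m/n$. Define $\phi$ by $\phi m=R/(1+\sqrt\Gamma)$.

The allocations $q_i(w+\phi)$ and payments $t_i(w+\phi)-\phi q_i(w+\phi)$ form a fair mechanism for the shifted valuations $w\ge0$. Consumers with $v<\phi$ have $t_i(v)-\phi q_i(v)\le0$. Apply the definition of $\Gamma$ to the market conditioned on $v\ge\phi$, with valuations $v-\phi$. After adding $\phi$ back, we obtain fair prices $\mathbf p\ge\phi$ with
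$$\pi:=\mathbb E\big[p_i\mathbf 1\{v\ge p_i\}\big]\ge\frac{R-\phi m}{n\Gamma}.$$
Let $a=\Pr[v\ge p_i]$, so that $\pi\ge\phi a$.

Let $S$ be the expected number of sales, and let $\delta$ be the probability of selling out. Then $S\ge m\delta$. Each consumer finds stock with probability at least $1-\delta$, independently of her own type. Hence $S\ge na(1-\delta)$, and the expected revenue is $S\pi/a$. The two bounds on $S$ give $1/S\le1/(na)+1/m$. Therefore
$$\frac a{S\pi}\le\frac1{n\pi}+\frac a{m\pi}\le\frac\Gamma{R-\phi m}+\frac1{\phi m}=\frac{(1+\sqrt\Gamma)^2}R.$$
The lower bound is Theorem 7 with $m=n$. ∎

### 6.2 Asymmetric Distances

A regulator may permit a discount in one direction and forbid it in the other. To model this, keep $\rho_{ij}\ge0$, $\rho_{ii}=0$ and the triangle inequality, but drop symmetry. Prices are now fair if $p_i\le p_j+\rho_{ij}$ for all $i,j$. Definition 1 is unchanged.

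**Theorem 9.** With asymmetric distances and at most $K$ segments, the worst-case value of $\mathrm{OPT}/\Pi^\star$ is $\Theta(\sqrt K)$.

*Proof.* **Upper bound.** Let $m=\lceil\sqrt K\rceil$. Define rank prices and $r_i(v)$ as in Step 1 above, with the ball sizes $0,m,2m,\dots$ in place of $M^\ell$. These prices are again fair, so $\mathbb E[r_i(v)]\le(K/m)\Pi^\star$. Call $j$ *intermediate* for $(i,v)$ if $r_i(v)<\rho_{ij}\le v$. At most $m-1$ segments are intermediate.

Draw $U$ uniformly from $[0,1]$. Independently, put each segment into a set $S$ with probability $1/m$. Define
$$\Phi_j=\sup\{w\in[0,2\bar v]:u_j(w)<Uw\},\qquad p_i=\min_{j\in S}\big(\Phi_j/2+\rho_{ij}\big),$$
where an empty supremum or minimum is $0$. These prices are fair.

Consider a consumer with allocation $q$ and payment $y>2r$, where $r=r_i(v)$. With probability $(y-2r)/(2v)$,
$$q-\frac{y-r}v<U<q-\frac y{2v}.$$
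In this event $u_i(w)\ge qw-y>Uw$ for all $w\ge2v$, so $\Phi_i\le2v$. Every $j$ with $\rho_{ij}\le r$ has $u_j(v)\le u_i(v)+r<Uv$, so $\Phi_j\ge v$.

With probability at least $1/(em)$, the set $S$ contains $i$ and no intermediate segment. When both events occur, $v/2\le p_i\le v$. The consumer thus pays at least $(y-2r)/(4em)$ in expectation. Hence $\mathrm{OPT}\le(2K/m+4em)\Pi^\star$.

**Lower bound.** Let $k\ge2$. Segment $i\in\{1,\dots,k^2\}$ has valuation $v_i=k^{-2i}$, mass $1/v_i$ and *layer* $b(i)=\lceil i/k\rceil$. For $j\ne i$, set
$$\rho_{ij}=\begin{cases}0&\text{if } b(j)>b(i),\\ v_i/k&\text{if } b(j)=b(i),\\ 1&\text{if } b(j)<b(i).\end{cases}$$
The triangle inequality holds. Indeed, a route that ever moves to an earlier layer costs at least $1$, and a route from $i$ to another segment that stays in one layer costs at least $v_i/k$.

Offer versions $b=1,\dots,k$ of quality $(k+1-b)/k$. Segment $i$ is charged $1$ for versions $b<b(i)$, is charged $v_i/k$ for version $b(i)$, and gets later versions free. Each version has fair prices. Version $b(i)$ is an optimal choice for segment $i$, so the revenue is $k$.

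Now take any fair prices. Segment $i$ contributes $p_i/v_i$ if $p_i\le v_i$, and nothing otherwise. The segments with $p_i\le v_i/k^2$ contribute at most $1$ in total. Let $i$ be the first other segment, if one exists. Every $j$ in a later layer has $p_j\ge p_i>v_j$ and does not buy.

Within layer $b(i)$, the segments with $p_j\le2v_j/k$ contribute at most $2$. The first segment $h$ of this layer with $p_h>2v_h/k$ contributes at most $1$. It forces $p_j>v_h/k>v_j$ on all later members of the layer. Hence $\Pi^\star\le4$, and the ratio is at least $k/4$. ∎

### 6.3 Concave Revenue Functions

Under concavity, the restriction to prices costs nothing. The following is the analogue, for graded distances, of the results in [8, 11].

**Proposition 10.** If every $\pi_i$ is concave on $[0,\bar v]$, then $\mathrm{OPT}=\Pi^\star$.

*Proof.* By (2), $u_i(v)=u_i(0)+\int_0^vq_i$. Let $P_i\in[0,\bar v]$ be a random price whose distribution function below $\bar v$ is the right limit of $q_i$. Its mean is $\mu_i=\bar v-u_i(\bar v)+u_i(0)$. Integration by parts shows that $t_i(v)+u_i(0)$ is at most the mean of $P_i\mathbf 1\{P_i\le v\}$.

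By Jensen's inequality, segment $i$ yields at most $\pi_i(\mu_i)-u_i(0)$. Lowering a price by $\delta$ loses at most $\delta$ in revenue. So the fair prices $p_i=(\bar v-u_i(\bar v))_+$ earn at least as much. ∎

## 7 Discussion

Under individual fairness, the cost of fairness depends on how the product is sold. A rule that checks each listed price separately can reduce the revenue of a single product by an unbounded factor, and yet cost nothing once the seller adds lower-quality versions. Theorem 7 determines the largest possible discrepancy, including its leading constant.

The gain comes from upgrade prices. Suppose that the price of each upgrade *per unit of quality* must be fair and nondecreasing along the product line. Then the line is a mixture of fair price vectors and earns at most $\Pi^\star$. A regulator who wants the conclusions of [6] to survive versioning can impose this stronger rule.

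Our lower bounds use widely spread valuations, as Theorem 4(b) shows they must. They also rely on each consumer buying at most once. The exact constants in Theorem 4(b) and Theorem 9 remain open, as do the corresponding questions for several products and for competing sellers.
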